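# Lower bounds for *k*-median with priorities on trees

Claude

*Autonomous unpublished manuscript*

Dear editor,

In clustering with priorities, introduced by Ravi and Sinha [1], every client asks for a level of service, and only facilities of at least that level may serve it. Zhang et al. [2] gave a $(6.6743+\epsilon)$-approximation for the $k$-median objective. We ask how far this guarantee can be improved when the priorities are the only source of difficulty.

The earlier lower bounds that we know for this problem are all inherited from $k$-median. The main one is the factor $1+2/e$ [3], which a recent preprint shows to be optimal for $k$-median itself [4]. Such bounds say nothing about trees, where $k$-median is solvable in $O(kn^2)$ time, even with opening costs [5]. The closest negative results concern other problems. Kumar and Sabharwal [6] found an unbounded integrality gap for a different priority version of $k$-median. Chakrabarty et al. [7] showed that priorities make it APX-hard to cover a rooted tree by paths. We show that the problem of [2] is hard already on spiders, which consist of paths, called legs, joined at a common center. We also give algorithms for trees that nearly match our bounds.

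**Definition 1** ($k$-median with priorities, $k$-MP [2])**.** An instance consists of clients $\mathcal D$ and facilities $\mathcal F$ in a metric $c$, priorities $\mathcal P=\{1,\dots,L\}$, a map $g:\mathcal D\to\mathcal P$, a positive nondecreasing function $f$ on $\mathcal P$, and an integer $k>0$. A solution opens at most $k$ facilities, paying $f(p)$ for each one opened at priority $p$. Each client $j$ pays its distance to an open facility of priority at least $g(j)$. The minimum total payment is denoted by OPT.

For a tree metric, let $n$ be the total number of vertices, clients, facilities, and priorities. Running times omit a factor polynomial in the bit length of the input. We use the exponential time hypothesis (ETH) [8] and its gap version (Gap-ETH) [9,10].

**Theorem 1.** On spiders, $k$-MP is strongly NP-hard and has no fully polynomial-time approximation scheme unless P = NP. Under ETH, there are no constants $0<\delta<1/2$ and $b\geqslant1$ for which a $(1+\epsilon)$-approximation on spiders can be found in time $\exp(O(\epsilon^{-1/2+\delta}\log^b n))$. Under Gap-ETH, it cannot be found in time $2^{o(\epsilon^{-1/2})}n^{O(1)}$.

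**Theorem 2.** On spiders with $k$ legs and $k$ priorities, $k$-MP is W[1]-hard with parameter $k$. Under ETH, it cannot be solved on these instances in time $\varphi(k)n^{o(k)}$ for any computable $\varphi$.

Thus, under ETH, exhaustive search is essentially optimal even on spiders. Both theorems remain true if any number of facilities may be opened, so they also apply to facility location with priorities. The next result shows that the exponents $1/2$ and $k$ are the right ones.

**Theorem 3.** On trees, $k$-MP has a $(1+\epsilon)$-approximation in time $n^{O(\epsilon^{-1/2}\log^2(1/\epsilon))}$ for $0<\epsilon\leqslant1/2$. It can be solved exactly in time $n^{O(\min\{k,L\})}$.

The square root comes from the property that drives the rounding in [2]: any facility can be raised to any priority, at a price independent of its location. Without this property the exponent doubles.

**Theorem 4.** Suppose that each facility has a cap on the priority at which it may be opened. Then a $(1+\epsilon)$-approximation on trees can be found in time $\exp(O(\epsilon^{-1}\log^2n))$. Under ETH, time $\exp(O(\epsilon^{-1+\delta}\log^bn))$ is impossible on spiders for all constants $0<\delta<1$ and $b\geqslant1$.

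Our approximation bounds determine the power of $1/\epsilon$ in the exponent. We do not decide whether the base $n$ of the scheme in Theorem 3 can be replaced by a constant, and we do not improve the bound $1+2/e$ for general metrics.

***Our construction.*** Let $k\geqslant2$ and $U,d\geqslant1$ be integers. Let $x_1,\dots,x_k$ range over nonempty sets $X_1,\dots,X_k\subseteq\{0,\dots,U\}$. A *$(k,U,d)$-score* is a sum $E(x)$ of

- unary terms $|x_p-t|$, where $t\in\{0,\dots,U\}$, and
- binary terms $-|x_q-x_p-t|$, where $p<q$ and $t\in\{-U,\dots,U\}$.

Terms may be repeated, and each variable occurs in at most $d$ of them.

We turn a score into an instance with $k$ legs, $k$ priorities, and budget $k$. Write $\langle p,z\rangle$ for the point of leg $p$ at distance $z$ from the center. Set
$$\Delta=10kUd,\qquad W=10k^2d,\qquad f(p)=(2k+p)\Delta,$$
so that $UW=k\Delta$. Place a facility at $\langle p,2pU+2x\rangle$ for each $p$ and each $x\in X_p$. A *marker* $(p,t)$ is a client of priority $p$ at $\langle p,2pU+2t\rangle$. The clients are as follows.

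- Each leg $p$ has $W$ markers $(p,0)$ and $W$ markers $(p,U)$, called its *anchors*.
- Each unary term $|x_p-t|$ has one marker $(p,t)$.
- Each binary term $-|x_q-x_p-t|$ has markers $(p,U)$ and $(q,U)$. It also has two *probes*, which are clients of priority $p$ at $\langle q,(q-p)U+t\rangle$.

Let $\mathcal G_x$ be the solution that opens $\langle p,2pU+2x_p\rangle$ at priority $p$ for each $p$. A marker $(p,t)$ is within $2U$ of every facility on its own leg and at least $4U+2t$ from every other facility. It therefore pays $2|x_p-t|$ in $\mathcal G_x$. In particular, the anchors of each leg pay $2UW$ in total.

A probe of priority $p$ cannot use legs $1,\dots,p-1$. Among the remaining open facilities, the one on leg $p$ is nearest to the center. The probe thus chooses between legs $p$ and $q$, and pays
$$(p+q)U+\min\{2x_p+t,\,2x_q-t\}=(p+q)U+x_p+x_q-|x_q-x_p-t|.\tag{1}$$
This is how priorities let every pair of legs interact through a single vertex.

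By (1), the four clients of a binary term pay $2(p+q+2)U-2|x_q-x_p-t|$ together. The clients of any one term therefore pay at most $5kU$, and
$$\operatorname{cost}(\mathcal G_x)=K+2E(x),\tag{2}$$
where
$$K=\sum_{p=1}^k(4k+p)\Delta+\sum_{\text{binary terms}}2(p+q+2)U\leqslant55k^3Ud.$$
The size of the instance and all its numbers are polynomial in $k$, $U$, and $d$.

**Lemma 1.** $\mathrm{OPT}=K+2\min_xE(x)$, with or without the bound on the number of open facilities (see Appendix A for the proof).

Let $\alpha(G)$ be the independence number of a graph $G$. We use the following known fact.

**Proposition 1** ([8–12])**.** There are constants $\theta>0$ and $d_0$ for which the following task is NP-hard: given a $k$-vertex graph $G$ of maximum degree at most $d_0$ and an integer $a$, distinguish $\alpha(G)\geqslant a$ from $\alpha(G)\leqslant a-\theta k$. Under ETH, the task has no $2^{O(k^{1-\delta})}$-time algorithm for any $\delta>0$. Under Gap-ETH, it has no $2^{o(k)}$-time algorithm.

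Indeed, the PCP theorem of [11] creates a constant gap for 3-SAT while increasing the size by a polylogarithmic factor, and Gap-ETH assumes this gap outright. The reductions of [12] to bounded occurrence and then to independent set have linear size.

To prove Theorem 1, take such a graph and let $U=1$, $X_p=\{0,1\}$, and $d=2d_0+1$. Use the score
$$E(x)=\sum_p|x_p-1|+\sum_{pq\in E(G)}\big(|x_p|+|x_q|-|x_q-x_p|\big)=k-\sum_px_p+2\sum_{pq\in E(G)}x_px_q.$$
If both ends of an edge have value 1, changing one to 0 lowers the score. Hence $\min E=k-\alpha(G)$, and Lemma 1 gives
$$\mathrm{OPT}=K+2(k-\alpha(G))\leqslant56k^3d.$$
The two cases of Proposition 1 differ in OPT by at least $2\theta k$. For $\epsilon=\theta/(56dk^2)$, a $(1+\epsilon)$-approximation has additive error at most $\theta k$ and distinguishes them. Since $\epsilon^{-1/2}=\Theta(k)$ and $n=k^{O(1)}$, Theorem 1 follows.

With larger domains, a score can test all pairs of variables for adjacency in a graph.

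**Lemma 2.** Given an $N$-vertex graph and $2\leqslant\kappa\leqslant N$, we can construct in polynomial time a $(\kappa+1,N^{O(1)},N^{O(1)})$-score $E$ and an integer $E_0$ such that $\min E\leqslant E_0$ if and only if the graph has a $\kappa$-clique (see Appendix B for the proof).

Finding a $\kappa$-clique is W[1]-hard and, under ETH, is impossible in time $\varphi(\kappa)N^{o(\kappa)}$ [13]. Lemmas 1 and 2 therefore imply Theorem 2.

***Our algorithm.*** We use dynamic programming over distance labels. This approach is standard on trees [5], as is rounding the labels [14]. The new step is Lemma 4, which bounds the number of distinct values that a label needs.

Call a rooted tree *prepared* if its edge lengths are positive and each vertex has at most two children and at most one facility. Call an instance *normal* if its tree is prepared, its edge lengths are integers, $L=O(\epsilon^{-1}\log n)$, and we are given $Z=n^{O(1)}$ with $\mathrm{OPT}\leqslant Z$ and $1\leqslant f(p)\leqslant Z$ for all $p$.

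**Proposition 2.** For the approximation scheme in Theorem 3, it suffices to obtain ratio $1+O(\epsilon)$ in the stated time on normal instances with $\epsilon\leqslant1/8$ (see Appendix C for the proof).

A *label* at a vertex $v$ is a map $\lambda_v:\mathcal P\to[0,\infty]$. A *certificate* opens at most $k$ facilities and labels every vertex, subject to one rule. Whenever $\lambda_v(p)$ is finite, either a facility at $v$ is open at priority at least $p$, or some neighbor $u$ satisfies
$$\lambda_u(p)+c(u,v)\leqslant\lambda_v(p).\tag{3}$$
The *value* of a certificate is its opening cost plus $\sum_{j\in\mathcal D}\lambda_j(g(j))$, where each client is identified with its vertex.

**Lemma 3.** Given a prepared tree and at most $Q$ candidate labels for each vertex, we can find in time $(nQ)^{O(1)}$ a solution whose cost is at most the least value of a certificate using these labels (see Appendix C for the proof).

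The *class* of a priority $p$, and of a facility opened at $p$, is $\lfloor\log_2f(p)\rfloor$. Given a solution with an assignment of the clients, let $\mathcal S(v)$ consist of the facilities $i$ such that $v$ lies on the path to $i$ from some client assigned to $i$. Let $s=\lceil\epsilon^{-1/2}\rceil$.

**Lemma 4.** A normal instance has a solution of cost at most $(1+6\epsilon)\mathrm{OPT}$ with the following property. For every vertex $v$, class $\ell$, and $Y>0$, the set
$$\{c(v,i): i\in\mathcal S(v)\text{ has class }\ell\}\cap[0,Y]$$
can be covered by $O(s\log(1/\epsilon))$ intervals of length $\epsilon Y$ (see Appendix D for the proof).

**Lemma 5.** For a normal instance, we can list $n^{O(s\log^2(1/\epsilon))}$ candidate labels for each vertex so that some certificate using them has value $(1+O(\epsilon))\mathrm{OPT}$ (see Appendix E for the proof).

Proposition 2 and Lemmas 3 and 5 give the approximation scheme of Theorem 3.

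For the exact algorithm, scale the data to integers and prepare the tree, giving new edges and zero-length edges a positive length so small that every solution changes in cost by less than 1. The true distances to the nearest eligible facilities of an optimal solution form a certificate. We may thus apply Lemma 3 with all maps from $\mathcal P$ to $\{c(v,i):i\in\mathcal F\}\cup\{\infty\}$, which takes time $n^{O(L)}$. Exhaustive search takes time $n^{O(k)}$, and Theorem 3 follows. Theorem 4 uses the same construction and dynamic program (see Appendix F for the proof).

**Supporting information** Appendixes A–F follow the references.

## Appendix A. Proof of Lemma 1

Consider any solution, with any number of open facilities. By (2), it suffices to find $x$ such that $\mathcal G_x$ costs no more.

Call leg $r$ *regular* if it has exactly one open facility and that facility has priority $r$. On a regular leg, let $x_r$ describe this facility. On the other legs, choose $x_r\in X_r$ arbitrarily.

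The *bill* of a leg is the cost of opening its facilities plus the connection cost of its anchors. In $\mathcal G_x$, leg $r$ has bill $(4k+r)\Delta$, and a regular leg has at least this bill. For an irregular leg $r$, let $\pi$ be the highest priority opened on it, with $\pi=0$ if nothing is opened. We say that this leg *spoils* the indices $r,\dots,\max\{r,\pi\}$. There are three cases.

1. If $\pi<r$, its anchors must use other legs and pay at least $4UW+6UW=10k\Delta$. The bill exceeds $(4k+r)\Delta$ by at least $\Delta$.
2. If $\pi\geqslant r$ and at least two of its facilities are open, the bill is at least $f(\pi)+f(1)=(4k+\pi+1)\Delta$. The excess is at least $(\pi-r+1)\Delta$.
3. If $\pi>r$ and exactly one of its facilities is open, the bill is at least $f(\pi)+2UW$. The excess is at least $(\pi-r)\Delta\geqslant(\pi-r+1)\Delta/2$.

If $\sigma$ indices are spoiled in total, the bills therefore exceed those of $\mathcal G_x$ by at least $\sigma\Delta/2=5kUd\sigma$.

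Now consider a term with no spoiled index. Its legs are regular, so its markers pay at least what they pay in $\mathcal G_x$. Suppose that the term is binary, with indices $p<q$. No leg $r<p$ has an open facility of priority at least $p$, because that leg would spoil $p$. Every facility on a leg $r>p$ is at least as far from the center as the open facility on leg $p$. Hence each probe pays at least (1).

There are at most $d\sigma$ other terms, and their clients pay at most $5kUd\sigma$ in $\mathcal G_x$. The excess in the bills covers this amount. ∎

## Appendix B. Proof of Lemma 2

We use the standard device of encoding vertices by a Sidon set. Number the vertices $1,\dots,N$ and put $a_v=v+2Nv^2\leqslant3N^3$. A nonzero difference $a_w-a_v$ determines the pair $(v,w)$. Indeed, its residue modulo $2N$ determines $w-v$, after which the difference determines $w^2-v^2$ and hence $w+v$. Let $\chi$ be the indicator function of $\{a_w-a_v: v,w\text{ adjacent}\}$. Then $\chi(a_w-a_v)=1$ exactly when $v$ and $w$ are adjacent.

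Let $k=\kappa+1$, $R=3\kappa N^3$, and $U=2R$, and write $y_p=x_p-R$. Choose the domains so that $y_p\in\{a_1,\dots,a_N\}$ for $p\leqslant\kappa$ and $y_k\in\{-R,\dots,0\}$. The score consists of the following terms.

- For each $p$ and $0\leqslant t\leqslant U$, take $2k$ copies of $|x_p-t|$.
- For each $p<k$ and $|t|\leqslant U$, take two copies of $-|x_k-x_p-t|$.
- For each $p<q\leqslant\kappa$ and $|t|\leqslant U$, take $2+\chi(t-1)-2\chi(t)+\chi(t+1)$ copies of $-|x_q-x_p-t|$.

The last multiplicity lies between 0 and 4, so this is a $(k,U,O(kU))$-score.

For integers $|z|\leqslant M$, we have
$$\sum_{t=-M}^M|z-t|=z^2+M(M+1).$$
For integers $z$ and $t$, the expression $|z-t-1|-2|z-t|+|z-t+1|$ equals 2 if $z=t$ and 0 otherwise. Since $\chi$ vanishes outside $(-U,U)$, it follows that
$$\sum_{t=-U}^U\big(\chi(t-1)-2\chi(t)+\chi(t+1)\big)|z-t|=2\chi(z).$$
Put $C=2k^2R(R+1)-k(k-1)U(U+1)$. The two identities give
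$$\begin{aligned}E&=C+2k\sum_py_p^2-2\sum_{p<q}(y_q-y_p)^2-2\sum_{p<q\leqslant\kappa}\chi(y_q-y_p)\\&=C+2\Big(\sum_py_p\Big)^2-2\sum_{p<q\leqslant\kappa}\chi(y_q-y_p).\end{aligned}$$
For any $y_1,\dots,y_\kappa$, we can choose $y_k$ to make the square zero. Hence $\min E\leqslant E_0:=C-\kappa(\kappa-1)$ exactly when some $\kappa$ vertices are pairwise adjacent. ∎

## Appendix C. Proofs of Proposition 2 and Lemma 3

*Proof of Proposition 2.* Dividing $\epsilon$ by a constant does not change the form of the time bound. If $\epsilon<n^{-2}$, exhaustive search takes time $n^{O(n)}\leqslant n^{O(\epsilon^{-1/2})}$. We may therefore assume $n^{-2}\leqslant\epsilon\leqslant1/8$.

Guess $T$ with $\mathrm{OPT}\leqslant T\leqslant2\,\mathrm{OPT}$ among the polynomially many relevant numbers $2^tf(1)$. We discard runs that fail or exceed the time bound, and return the best solution found.

Add zero-length edges so that each vertex has at most two children and one facility. The tree still has $O(n)$ vertices. Let $\eta=\epsilon T/n^2$. Replace each edge length $z$ by $1+\lfloor z/\eta\rfloor$, and replace $f(p)$ by the least power of $1+\epsilon$ that is at least $\max\{1,f(p)/\eta\}$.

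The original cost of any solution is at most $\eta$ times its new cost. The new optimum is at most $(1+\epsilon)\mathrm{OPT}/\eta+O(n^2)$. The transformation thus loses a factor $1+O(\epsilon)$, and the new optimum is at most a known $Z=O(n^4)$.

Finally, delete the priorities above the highest client priority, so that $f(L)\leqslant Z$. Merge all priorities of equal cost into the highest of them. This preserves the optimum and leaves $O(\epsilon^{-1}\log n)$ priorities. ∎

*Proof of Lemma 3.* Suppose that $\lambda_v(p)$ is finite, and repeatedly move to a neighbor satisfying (3). The label value strictly decreases, so the walk ends. It ends at an open facility of priority at least $p$ within distance $\lambda_v(p)$ of $v$. The facilities of a certificate therefore form a solution of cost at most its value.

A cheapest certificate is found bottom-up. A table entry is indexed by a vertex $v$, the labels of $v$ and its parent, and the number of open facilities in the subtree of $v$. To fill it, enumerate the opening decision at $v$, the labels of its at most two children, and the division of the count between them. These choices suffice to check the rule at $v$. The total time is $(nQ)^{O(1)}$. ∎

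## Appendix D. Proof of Lemma 4

Start with an optimal solution and treat the classes separately. Our changes keep every facility in its class and reassign clients only within a class. Fix a class $\ell$ with $k_\ell$ open facilities.

*Partitioning the tree.* We use a standard partition in the style of [15]. Working bottom-up, mark the edge above a vertex whenever the part of its subtree not yet cut off contains at least $s$ open facilities of class $\ell$. This marks at most $k_\ell/s$ edges. Next, consider each vertex with two child branches that both contain one of these edges, where a branch includes the child edge. Mark both child edges of every such vertex.

At most $3k_\ell/s$ edges are now marked. After their removal, each component contains fewer than $2s$ open facilities of class $\ell$. If two marked edges hang below a component, the second step forces them to be the two child edges of one vertex. Each component therefore meets at most three marked edges.

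*Changing the solution.* For a directed edge $e=(u,w)$, let $\mathcal J(e)$ be the clients that cross $e$ from $u$ to $w$ on the way to their assigned facility of class $\ell$. Let $\mathcal H(e)$ be the set of their facilities. Process both directions of all marked edges, in increasing order of the number of vertices on the side of the head $w$. Skip $e$ if $\mathcal H(e)$ is empty.

To process $e=(u,w)$, let $i_0\in\mathcal H(e)$ be nearest to $w$, and put $z_i=c(w,i)-c(w,i_0)$ for $i\in\mathcal H(e)$. Let $\Psi=\sum_{j\in\mathcal J(e)}z_{i(j)}$, where $i(j)$ is the current facility of $j$.

- If $\Psi\geqslant2^\ell$, raise $i_0$ to the highest priority in $\mathcal H(e)$ and assign all of $\mathcal J(e)$ to it. The opening cost rises by less than $2^\ell$, and the connection cost falls by $\Psi$.
- If $\Psi<2^\ell$, group the members of $\mathcal H(e)$ by $\lfloor\log_{1+1/s}z_i\rfloor$, with a separate group for $z_i=0$. Select one member of highest priority in each group. Move each client of $\mathcal J(e)$ to the selected member of its facility's group. The cost rises by at most $\Psi/s<2^\ell/s$.

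In both cases the solution stays feasible, and afterward $\mathcal H(e)$ has at most one member in each group.

We claim that $\mathcal H(e)$ gains no member later. Suppose that a client is moved to $i$ while an edge $e'$ is processed. The part of its new path from $e'$ onward was already used by a client of $i$. Thus $i$ can be new to $\mathcal H(e)$ only if $e$ precedes $e'$ on this path. In that case the head side of $e$ strictly contains that of $e'$, so $e$ has not yet been processed. This proves the claim.

The total increase in cost is at most
$$\sum_\ell\frac{6k_\ell}{s}\cdot\frac{2^\ell}{s}\leqslant6\epsilon\sum_\ell k_\ell2^\ell\leqslant6\epsilon\,\mathrm{OPT}.$$

*Covering the distances.* Fix $v$ and $Y$. Fewer than $2s$ members of $\mathcal S(v)$ of class $\ell$ lie in the component of $v$. Every other such member lies in $\mathcal H(e)$ for one of at most three marked edges $e$ directed out of this component.

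For a fixed such $e$, we have $c(v,i)=c(v,i_0)+z_i$, with $i_0$ and $z_i$ as defined when $e$ was processed. One interval of length $\epsilon Y$ covers all distances with $z_i\leqslant\epsilon Y$. The remaining members with $c(v,i)\leqslant Y$ have $z_i\in(\epsilon Y,Y]$ and lie in different groups. There are $O(s\log(1/\epsilon))$ of them. ∎

## Appendix E. Proof of Lemma 5

*Rounding the distances.* Let $h(v)$ be the distance from $v$ to the root. For an integer $x\geqslant0$, let $\gamma(x)$ be the largest power of two that is at most $\max\{1,\epsilon x\}$. Call $x$ *up-aligned* at $v$ if $\gamma(x)$ divides $x+h(v)$, and *down-aligned* if $\gamma(x)$ divides $x-h(v)$. Let $\mathcal R_v$ be the set of integers in $[0,3Z]$ that are aligned in either sense. Each value of $\gamma$ accounts for $O(1/\epsilon)$ aligned integers, including at least one of each kind. Hence $|\mathcal R_v|=O(\epsilon^{-1}\log n)$.

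For a facility $i$, put $\rho(i,i)=0$ and extend $\rho(\cdot,i)$ along the paths leaving $i$. On a step from $u$ to $w$, let $\rho(w,i)$ be the least integer that is at least $\rho(u,i)+c(u,w)$ and is aligned at $w$. Here we require up-alignment if $w$ is the parent of $u$, and down-alignment otherwise. We claim that
$$c(v,i)\leqslant\rho(v,i)\leqslant c(v,i)+2\epsilon\rho(v,i).\tag{4}$$

The first inequality is immediate. For the second, let $\Gamma=\gamma(\rho(v,i))$, so that $\gamma(x)$ divides $\Gamma$ for every $x\leqslant\rho(v,i)$. The path from $i$ to $v$ first ascends and then descends. During the ascent, $\rho+h$ changes only by rounding up. It cannot pass a multiple of $\Gamma$, because that multiple would give a smaller admissible value of $\rho$. The total rounding during the ascent is therefore at most $\Gamma-1$. The same argument applies to $\rho-h$ during the descent. Since $\Gamma-1\leqslant\epsilon\rho(v,i)$, we obtain (4).

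*The certificate.* Take the solution of Lemma 4 and define
$$\lambda_v(p)=\min\{\rho(v,i): i\in\mathcal S(v)\text{ is open at priority at least }p\},\tag{5}$$
with $\min\emptyset=\infty$. If a minimizing $i$ is not at $v$, the next vertex $u$ toward $i$ has $i\in\mathcal S(u)$ and satisfies (3). Thus (5) defines a certificate. By (4), its value is at most $\frac{1+6\epsilon}{1-2\epsilon}\mathrm{OPT}\leqslant3Z$. The same bound holds for each finite $\lambda_v(p)$, since $c(v,i)$ is at most the payment of some client when $i\in\mathcal S(v)$. So $\lambda_v$ is a nondecreasing map into $\mathcal R_v\cup\{\infty\}$.

*Counting the values.* For each finite value $x$ of $\lambda_v$, let $p_x$ be the largest priority with $\lambda_v(p_x)=x$. By maximality, a facility attaining $\lambda_v(p_x)$ has priority exactly $p_x$. As $x>0$ grows, both coordinates of the pair
$$\big(\text{class of }p_x,\ \lfloor\log_2x\rfloor\big)$$
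are nondecreasing. Each coordinate has $O(\log n)$ possible values, so only $O(\log n)$ pairs occur.

Fix a pair $(\ell,t)$ and let $Y=2^{t+1}$. By Lemma 4 and (4), the values $x$ with this pair are covered by $O(s\log(1/\epsilon))$ intervals of length $3\epsilon Y$. They also lie in at most two residue classes modulo $\gamma(Y/2)>\epsilon Y/4$, so each interval contains $O(1)$ of them. Hence $\lambda_v$ has at most $m$ finite values, for a fixed $m=\Theta(s\log(1/\epsilon)\log n)$.

As candidates, we list all nondecreasing maps from $\mathcal P$ to $\mathcal R_v\cup\{\infty\}$ with at most $m$ finite values. Such a map is determined by its set of finite values and the set of priorities $p_x$. Choose $M=O(\epsilon^{-1}\log n)$ with $M\geqslant\max\{m,L,|\mathcal R_v|\}$. The number of candidates is at most
$$(eM/m)^{2m}=(1/\epsilon)^{O(m)}=n^{O(s\log^2(1/\epsilon))}.\qquad∎$$

## Appendix F. Proof of Theorem 4

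*Upper bound.* Transform the instance as in Proposition 2, but do not merge priorities. Apply (5) directly to an optimal solution. By (4), this gives a certificate of value at most $\mathrm{OPT}/(1-2\epsilon)$ whose labels are nondecreasing maps into $\mathcal R_v\cup\{\infty\}$. There are at most $(L+1)^{|\mathcal R_v|}=\exp(O(\epsilon^{-1}\log^2n))$ such maps. The dynamic program of Lemma 3 applies, with each opening decision restricted by the cap.

*Lower bound.* Use our construction with $f\equiv1$, $W=2kd$, and cap $p$ for every facility on leg $p$. Then $\operatorname{cost}(\mathcal G_x)=K'+2E(x)$, where
$$K'\leqslant k+2UWk+5k^2Ud\leqslant10k^2Ud.$$

Consider a solution with at most $k$ open facilities. We may assume that each is opened at its cap. If $r$ legs have no open facility, then at most $r$ legs have more than one. Define $x$ from the regular legs as in Appendix A, and compare the solution with $\mathcal G_x$.

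The anchors pay at least $8UWr-2UWr=12kUdr$ more, and the opening cost is smaller by at most $r$. The clients of a term whose legs are regular pay no less, because the caps prevent legs below $p$ from offering priority $p$. At most $2rd$ terms remain, and their clients save at most $10kUdr$. Thus $\mathcal G_x$ costs no more than the solution, and $\mathrm{OPT}=K'+2\min E$.

For the score used in Theorem 1, we obtain $\mathrm{OPT}=K'+2(k-\alpha(G))\leqslant11k^2d$. Accuracy $\epsilon=\theta/(11dk)$ now distinguishes the two cases of Proposition 1. Since $1/\epsilon=\Theta(k)$ and $n=k^{O(1)}$, the lower bound follows. ∎
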